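# CAN SPARSE NEIGHBOR GRAPHS BEAT TWONN? MINIMAX LIMITS FOR POLYNOMIALLY CONDITIONED GAUSSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooled TwoNN needs exponentially many samples to report a fixed fraction of the dimension of an isotropic Gaussian. That threshold concerns one estimator, and on that model it disappears after recalibration. We prove a barrier for every estimator computed from the $k$-nearest-neighbor graph of a sample, with neighbor identities and exact distances included. For large $d$, any $D>d$, and each $k<n\le(cd/k)^{cd}$, where $c>0$ is an absolute constant, we construct Gaussians of ranks $d$ and $D$ whose graphs are at vanishing total variation distance. Their condition numbers are at most $Dd^{O(1)}$. Consequently, if $2\le k\le D^{1-\delta}$ and the condition number may be a sufficiently large fixed power of $D$, estimating rank within a constant factor takes $\exp\{\Theta(D\log D)\}$ samples in the worst case. Pooled TwoNN attains this order. With $k\ge2D$ neighbors, by contrast, $k+1$ samples determine the rank exactly. The hard pair depends on $n$. A single pair works for all $n\le d^{cd}$ when at most $cd$ neighbor lists of length at most $cd$ are inspected.

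## 1 INTRODUCTION

TwoNN, GRIDE, and the Levina–Bickel estimator infer dimension from the distances between each observation and a few of its nearest neighbors (Facco et al., 2017; Denti et al., 2022; Levina & Bickel, 2004). The paper *What Does TwoNN Measure?* (Anonymous, 2026), called the source paper below, finds the high-dimensional limit of pooled TwoNN on Gaussian and spherical data. On $\mathcal N(0,I_D)$, the estimate reaches a fixed fraction of $D$ only when the sample size $n$ is exponential in $D$. The source paper notes that this threshold is not a minimax bound.

The distinction matters. By Equation (8) of that paper, if $\log n\to\infty$ and $\log n=o(D)$, isotropic Gaussian data satisfy

$$\frac{3\,\widehat d_{\rm 2NN}^{\;2}}{16D\log n}\xrightarrow{\mathbb P}1. \tag{1}$$

Squaring and rescaling TwoNN therefore recovers $D$ from very few samples. On anisotropic data, one could try to go further by fitting the whole distribution of ratios, combining neighbor orders, or counting shared neighbors. This leads to our question: *can any use of nearest-neighbor information remove the exponential sample requirement?*

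Our main theorem shows that it cannot, in the worst case over Gaussians with polynomially bounded condition number, unless the number of neighbors is proportional to the dimension. For fixed $k\ge2$, the required sample size is $\exp\{\Theta(D\log D)\}$. The entire regime $\log n=O(D)$ studied in the source paper lies below this threshold. The information is lost in passing to the neighbor graph, since the linear span of $D$ raw observations already reveals the rank.

The construction uses three covariance blocks of decreasing size. The first confines all neighbor relations to a graph of small maximum degree. The second makes the joint law of the edge lengths smooth. The third changes its rank while keeping order $d$ spectral moments fixed. An exact interpolation identity then cancels the first order-$d$ terms of the change in the edge-length law. The remainder is $d^{-\Omega(d)}$ per observation.

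**Contributions.**

1. We prove a minimax lower bound for all functions of the weighted $k$-nearest-neighbor graph of one polynomially conditioned Gaussian sample.
2. We show that, in the Gaussian class above, pooled TwoNN matches the order of the exponent when $2\le k\le D^{1-\delta}$, and that linearly many neighbors remove the barrier.
3. We give one pair of spectra, satisfying the source paper's assumptions, on which the first $cd$ moments of every bounded pooled statistic nearly agree at all sample sizes up to $d^{cd}$, for $k\le cd$.

## 2 NEIGHBOR GRAPHS AND COVARIANCE CLASSES

Let $X_1,\dots,X_n$ be iid $\mathcal N(0,\Sigma)$, and let $1\le k<n$. The *list* of anchor $i$ consists of the indices of its $k$ nearest neighbors and their Euclidean distances $R_{i,1}<\dots<R_{i,k}$. The *weighted neighbor graph* $\Gamma_{n,k}$ is the collection of all $n$ lists. We write $P_\Sigma^{n,k}$ for its law. Pooled TwoNN,

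$$\widehat d_{\rm 2NN}=\frac{n-1}{\sum_iL_i},\qquad L_i=\log\frac{R_{i,2}}{R_{i,1}},$$

is a function of $\Gamma_{n,2}$. Shortest-path distances and Laplacian spectra computed on the $k$-neighbor graph are functions of $\Gamma_{n,k}$.

Let $\mathcal S(D,\kappa)$ be the set of nonzero $D\times D$ covariance matrices whose nonzero eigenvalues lie in $[1/\kappa,1]$. The population dimension is $\operatorname{rank}\Sigma$. The source paper assumes (A1) bounded eigenvalues and (A2) positive limits for $D^{-1}\operatorname{tr}\Sigma$ and $D^{-1}\operatorname{tr}\Sigma^2$.

Throughout, $c=10^{-7}$, $A=4022$, and $d_0$ is a sufficiently large absolute constant. None of these has been optimized.

## 3 MINIMAX SAMPLE-RESOLUTION LAWS

### 3.1 The barrier for the whole graph

**Theorem 3.1 (Indistinguishable neighbor graphs).** *Let $D>d\ge d_0$ and*

$$1\le k<n\le(cd/k)^{cd}. \tag{2}$$

*There are $\Sigma_0,\Sigma_1\in\mathcal S(D,Dd^A)$, depending only on $d,D,n$, such that*

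$$\operatorname{rank}\Sigma_0=d,\qquad \operatorname{rank}\Sigma_1=D,\qquad \mathrm{TV}\big(P^{n,k}_{\Sigma_0},P^{n,k}_{\Sigma_1}\big)\le d^{-c}.$$

Distances are observed without noise, and all anchors share one sample. The theorem allows $n=d^{\Omega(d)}$ when $k\le d^{1-\delta}$. It still allows $n=e^{\Omega(d)}$ when $k$ is a small constant multiple of $d$.

### 3.2 Matching upper bounds

**Theorem 3.2 (Many samples or many neighbors).**

*(a) If $D\to\infty$ and $\log n\ge8D\log(D\kappa)$, then $\widehat d_{\rm 2NN}/\operatorname{rank}\Sigma\to1$ in probability, uniformly over $\Sigma\in\mathcal S(D,\kappa)$.*

*(b) If $\Sigma\ne0$ and $n>k\ge2\operatorname{rank}\Sigma$, then almost surely $\operatorname{rank}\Sigma$ is the smallest Euclidean dimension in which the edge lengths of $\Gamma_{n,k}$ can be realized.*

**Corollary 3.3 (Optimal order of the exponent).** *Fix $C\ge2$, $\delta\in(0,1)$, and $A'\ge A+1$. There is $c'>0$ such that the following hold as $D\to\infty$, with $2\le k\le D^{1-\delta}$ and $n>k$.*

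*(i) If $\log n\le c'D\log D$, then every estimator $\widehat d$ based on $\Gamma_{n,k}$ satisfies*

$$\sup_{\Sigma\in\mathcal S(D,D^{A'})}\mathbb P_\Sigma\Big\{\frac{\widehat d}{\operatorname{rank}\Sigma}\notin[C^{-1},C]\Big\}\ge\frac12-o(1).$$

*(ii) If $\log n\ge8(A'+1)D\log D$, the same supremum tends to zero for pooled TwoNN.*

*Proof.* Take $d=\lfloor D/(2C^2)\rfloor$ in Theorem 3.1. Condition (2) holds for small $c'$. No output is within a factor $C$ of both $d$ and $D$, so the two error probabilities sum to at least $1-d^{-c}$. Part (ii) follows from Theorem 3.2(a). □

### 3.3 One pair across sample sizes

Practitioners often inspect how an average over anchors changes with $n$. The next result compares such curves for one fixed pair.

**Theorem 3.4 (Agreement across resolutions).** *Let $D>d\ge d_0$. There are $\Sigma_0,\Sigma_1\in\mathcal S(D,Dd^A)$, of ranks $d$ and $D$ and depending only on $d,D$, with the following property. Whenever*

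$$k\le cd,\qquad k<n\le d^{cd},\qquad q\le\min(n,cd),$$

*the joint laws of the first $q$ lists are within total variation distance $d^{-d/40}$. If $d\to\infty$ and $D/d$ has a finite limit, both covariance sequences satisfy (A1)–(A2).*

Consider a pooled statistic $T=n^{-1}\sum_if(R_{i,1},\dots,R_{i,k})$ with $|f|\le1$, where $f$ may depend on $n$. Each term in the expansion of $T^q$ involves at most $q$ anchors. By exchangeability, every moment of $T$ of order at most $cd$ differs between the two models by at most $2d^{-d/40}$, throughout the stated range.

## 4 RELATED WORK

The source paper is the closest precedent and supplies the estimator-specific thresholds that motivate our question. Eckmann & Ruelle (1992) argued for an exponential sample requirement for correlation-dimension estimates. Kim et al. (2019) prove minimax bounds over nonparametric manifold classes when the coordinates are observed. Our class is parametric and easy to learn from coordinates.

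Bubeck et al. (2016) study detection and dimension estimation in unweighted spherical geometric graphs. Liu et al. (2022) show that such graphs, at constant average degree, are close to Erdős–Rényi graphs once the dimension exceeds a power of $\log n$. This hides dimension at stretched-exponential sample sizes. Du et al. (2026) obtain the sharp detection threshold at polynomial average degree. These results do not cover edge lengths, which reveal the sphere's dimension through the source paper's spherical law.

Atamanchuk et al. (2023) estimate dimension from unweighted radius graphs. They observe that their methods cannot be expected to work for $d\gg\log n/\log\log n$, and ask about the tradeoff between edge density and sample size. Corollary 3.3 establishes this scale as a minimax boundary in our different, weighted model.

Brennan et al. (2021) compare an isotropic Wishart matrix observed on a graph with independent Gaussian entries. Their convergence conditions require $o(d^2)$ observed edges. Proposition A.3 instead compares two dependent models and permits exponentially many edges.

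Several tools are established. Chebyshev moment matching is used for lower bounds by Kong & Valiant (2017) and Wu & Yang (2019). Lemma A.2 is a quantitative form of Malliavin's integration-by-parts method. Theorem 3.2(a) adapts the usual local-uniformity argument and the source paper's two-anchor variance calculation. Theorem 3.2(b) is the standard dimension count from rigidity theory (Asimow & Roth, 1978). The new results are the lower bounds, together with the graph comparison and degree estimate that yield them.

## 5 SCOPE AND LIMITATIONS

The bounds are worst-case and asymptotic, and their constants have no practical significance. We determine the order of $\log n$ but not its leading constant.

The hard spectra have growing condition number. Some growth is needed to defeat every constant approximation factor in the source paper's shallow regime. There, the recalibration in (1) estimates the participation ratio, which is within a factor $\kappa$ of the rank. We do not determine the smallest sufficient growth rate.

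The pair in Theorem 3.1 depends on $n$ and need not satisfy (A2). Theorem 3.4 removes these two restrictions for $cd$ anchors only. Procedures that rebuild the graph on subsamples observe additional distances and are not covered by Theorem 3.1.

## A MOMENT MATCHING ON A FIXED GRAPH

### A.1 A path of spectra with changing rank

**Lemma A.1 (Constant power sums).** *Let $s,N\ge1$ and $\theta_*=1/(12Ns^2)$. There are smooth functions $\lambda_1,\dots,\lambda_{s+N}:[0,\theta_*]\to[0,1]$ such that:*

*(i) $\lambda_l\ge1/(3s^2)$ for $l\le s$, and $\lambda_l(\theta)=\theta$ for $l>s$;*

*(ii) $\sum_l\lambda_l^t$ is constant for each $t=1,\dots,s$;*

*(iii) $\sum_l\int_0^{\theta_*}|\lambda_l'|\,d\theta\le s+1$.*

*Proof.* Give polynomials of degree at most $s$ the supremum norm on $[0,1]$. Markov's polynomial inequality states that $\|Q'\|\le2s^2\|Q\|$. Hence the nilpotent operator $SQ(x)=\{Q(x)-Q(0)\}/x$ has norm at most $2s^2$.

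Let $Q_0(x)=T_s(2x-1)$, where $T_s$ is the Chebyshev polynomial, and put $Q_\theta=(I-\theta S)^{-N}Q_0$. Then

$$\|Q_\theta-Q_0\|\le(1-2s^2\theta)^{-N}-1\le1/5.$$

The polynomial $Q_0$ alternates between $\pm1$ at $s+1$ points of $[0,1]$, including $0$. Thus $Q_\theta$ has $s$ simple roots $\lambda_1,\dots,\lambda_s$ in $(0,1)$, which are smooth in $\theta$. Since $|Q_\theta(0)|\ge4/5$ and $\|Q_\theta'\|\le12s^2/5$, each root is at least $1/(3s^2)$. Setting $\lambda_l=\theta$ for $l>s$ gives (i).

By construction, $Q_\theta$ is the polynomial part of $Q_0(x)(1-\theta/x)^{-N}$ at infinity. Therefore, as $x\to\infty$,

$$\prod_{l\le s+N}\{1-\lambda_l(\theta)/x\}=\prod_{l\le s}\{1-\lambda_l(0)/x\}+O(x^{-s-1}).$$

Taking logarithms proves (ii).

If $Q_0(x)\ne0$, then $\theta\mapsto Q_\theta(x)$ is a nonzero polynomial of degree at most $s$. The $s$ root paths therefore visit almost every $x\in[0,1]$ at most $s$ times in total, so their total length is at most $s$. The remaining paths have total length $N\theta_*\le1$. □

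### A.2 Smoothness of the edge-length law

In the rest of this appendix, $G$ is a simple graph on $\{1,\dots,n\}$ with edge set $E$ and maximum degree $\Delta\le m/4$. The vectors $W_i$ are iid $\mathcal N(0,I_m)$. A *test function* is a smooth $F:\mathbb R^E\to[-1,1]$ whose derivatives of each order are bounded.

**Lemma A.2 (High-order integration by parts).** *Put $Y_{ij}=|W_i-W_j|^2$ for $ij\in E$. For $1\le K\le m/16$, any edges $e_1,\dots,e_K$, possibly repeated, and any test function $F$,*

$$\big|\mathbb E(\partial_{e_1}\cdots\partial_{e_K}F)(Y)\big|\le m^{7K}.$$

*Proof.* Choose an endpoint $i_t$ of $e_t$. Let $Z_t$ be the matrix with columns $W_{i_t}-W_j$, indexed by the edges $i_tj\in E$. Define

$$\xi_t=\tfrac12Z_t(Z_t^\top Z_t)^{-1}\mathbf 1_{e_t}\in\mathbb R^m.$$

Moving $W_{i_t}$ with velocity $\xi_t$ changes $Y_{e_t}$ at unit rate and every other $Y_e$ at rate zero. Set $h_0=1$ and

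$$h_t=h_{t-1}\langle W_{i_t},\xi_t\rangle-\operatorname{div}_{W_{i_t}}(h_{t-1}\xi_t).$$

Gaussian integration by parts, justified at the end of the proof, gives

$$\mathbb E(\partial_{e_1}\cdots\partial_{e_K}F)(Y)=\mathbb E[h_KF(Y)]. \tag{3}$$

Fix a real configuration at which every $Z_t$ has full column rank. Put

$$\tau=\min\{1,\min_t\sigma_{\min}(Z_t)\},\qquad \rho=1+\max_t|W_{i_t}|.$$

On the complex Euclidean ball of radius $r_0=\tau/(8m)$ around this configuration, each $Z_t$ changes by at most $(1+\sqrt\Delta)r_0\le\tau/8$ in operator norm.

At the center, factor $Z_t=QT$, where $Q$ has orthonormal columns and $\|T^{-1}\|\le1/\tau$. Throughout the ball, $Z_t=(Q+P)T$ with $\|P\|\le1/8$. The matrix $(Q+P)^\top(Q+P)$ is then within $17/64$ of the identity. Hence $\xi_t$ is holomorphic on the ball and $|\xi_t|\le1/\tau$.

Shrink the radius by $r_0/K$ at each step of the recursion. By Cauchy's estimate, each step multiplies the supremum of $|h_t|$ by at most

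$$\frac\rho\tau+\frac{mK}{r_0\tau}\le\frac{m^3\rho}{\tau^2}.$$

Consequently $|h_t|\le(m^3\rho\tau^{-2})^t$ at the center.

It remains to bound moments. We have $\sigma_{\min}(Z_t)^{-2}\le\operatorname{tr}(Z_t^\top Z_t)^{-1}$. This trace is the sum, over columns, of the inverse squared distance from that column to the span of the others.

Condition on $W_{i_t}$ and the other columns. The squared distance is then noncentral chi-square with $\nu\ge3m/4$ degrees of freedom, and stochastically dominates $\chi^2_\nu$. Moreover,

$$\mathbb E(\chi_\nu^2)^{-2K}=\prod_{j=1}^{2K}(\nu-2j)^{-1}\le1.$$

Minkowski's inequality gives

$$\|\tau^{-2}\|_{2K}\le1+K\Delta\le m^2,\qquad \|\rho\|_{2K}\le1+K\sqrt{m+2K}\le m^2.$$

By Cauchy–Schwarz, $\mathbb E|h_K|\le m^{7K}$.

The same bounds make every term in each integration by parts integrable. The algebraic set where some $Z_t$ loses rank has codimension at least $m-\Delta+1\ge2$. Almost every line parallel to a coordinate axis misses this set. One-dimensional integration by parts and Fubini's theorem therefore justify (3). □

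### A.3 The comparison inequality

For $e=ij$, let $\ell_e\in\mathbb R^n$ be the difference of the $i$th and $j$th coordinate vectors. Let $g_1,\dots,g_{s+N}$ be iid $\mathcal N(0,I_n)$, independent of $W$. Given $y\in\mathbb R^E$ and $a,b>0$, use the path of Lemma A.1 to define

$$Y_e^\theta=y_e+a|W_i-W_j|^2+b\sum_l\lambda_l(\theta)\langle\ell_e,g_l\rangle^2.$$

**Proposition A.3 (Comparison on a graph).** *If $\Delta\le m/4$ and $s+1\le m/16$, then*

$$\mathrm{TV}(Y^0,Y^{\theta_*})\le n(s+1)(bm^8/a)^{s+1}.$$

*Proof.* Define the matrix of differential operators $\mathcal L=\sum_e\ell_e\ell_e^\top\partial_e$. All functions below are evaluated at $Y^\theta$. For a test function $F$,

$$\frac d{d\theta}\mathbb EF=\sum_lb\lambda_l'\,\mathbb E[g_l^\top(\mathcal LF)g_l].$$

For a bounded smooth matrix-valued function $\Phi$ with bounded derivatives, integration by parts in $g_l$ gives

$$\mathbb E[g_l^\top\Phi g_l]=\mathbb E\operatorname{tr}\Phi+2b\lambda_l\,\mathbb E[g_l^\top(\mathcal L\Phi)g_l].$$

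Applying this identity $s$ times yields

$$\mathbb E[g_l^\top(\mathcal LF)g_l]=\sum_{t=1}^s(2b\lambda_l)^{t-1}\mathbb E\operatorname{tr}\mathcal L^tF+(2b\lambda_l)^s\,\mathbb E[g_l^\top(\mathcal L^{s+1}F)g_l].$$

The traces do not depend on $l$, and $\sum_l\lambda_l'\lambda_l^{t-1}=0$ for $t\le s$. Thus

$$\frac d{d\theta}\mathbb EF=\sum_lb\lambda_l'(2b\lambda_l)^s\,\mathbb E[g_l^\top(\mathcal L^{s+1}F)g_l]. \tag{4}$$

The last quadratic form equals

$$\sum_{e_0,\dots,e_s}\langle g_l,\ell_{e_0}\rangle\langle g_l,\ell_{e_s}\rangle\prod_{t=1}^s\langle\ell_{e_{t-1}},\ell_{e_t}\rangle\;\partial_{e_0}\cdots\partial_{e_s}F.$$

Conditionally on all the $g_l$, Lemma A.2 bounds the absolute expectation of each derivative by $(m^7/a)^{s+1}$. We also have

$$|E|\le n\Delta/2,\qquad \sum_{e'}|\langle\ell_e,\ell_{e'}\rangle|\le2\Delta,\qquad \mathbb E|\langle g_l,\ell_e\rangle\langle g_l,\ell_{e'}\rangle|\le2.$$

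Each expectation on the right of (4) is therefore at most $n\Delta(2\Delta)^s(m^7/a)^{s+1}$ in absolute value. Integrate (4), using Lemma A.1(iii) and $4\Delta\le m$. Taking the supremum over test functions completes the proof. □

## B LOCALIZATION OF THE NEIGHBOR GRAPH

Throughout this appendix, $d\ge d_0$, $k\le cd$, and $k<n\le d^{cd}$. For a binomial variable $Z$ with mean $\beta$, we use

$$\mathbb P(Z\ge t)\le(e\beta/t)^t,\qquad \mathbb P(Z\le\beta/2)\le e^{-\beta/8}.$$

We also use $\mathbb P(\vartheta_1\ge t)\le e^{-pt^2/2}$ for a uniform unit vector $\vartheta\in\mathbb R^p$ and $t\ge0$.

### B.1 The three-block model

Choose an integer $1\le p\le d/4$ with $n^{1/p}\le d^{2000}$. Set

$$s=\lfloor d/40\rfloor,\quad m=d-p-s,\quad N=D-d,\quad \omega=d^{-2004},\quad a=\frac{\omega^2}{4d^2},\quad b=ad^{-10},$$

and

$$\Sigma(\theta)=I_p\oplus aI_m\oplus b\operatorname{diag}\{\lambda_1(\theta),\dots,\lambda_{s+N}(\theta)\}.$$

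The endpoints $\Sigma_0=\Sigma(0)$ and $\Sigma_1=\Sigma(\theta_*)$ have ranks $d$ and $D$. Their nonzero eigenvalues are at least $b\theta_*\ge1/(Dd^A)$. Since $d/2\le m\le d$, Proposition A.3 applies to every graph of maximum degree at most $d/8$, and its bound is at most

$$nd^{-2s}\le d^{-d/22}. \tag{5}$$

Let $U_i\in\mathbb R^p$ be the first block of $X_i$. Write $\mu$ and $\phi$ for the standard Gaussian measure and density on $\mathbb R^p$. The mass of a ball is

$$M(x,r)=\mu\{B(x,r)\}=\phi(x)r^p\int_{|z|\le1}e^{-r^2|z|^2/2}\cosh(r\langle x,z\rangle)\,dz. \tag{6}$$

Given $U_i$, the variables $M_{ij}=M(U_i,|U_i-U_j|)$, $j\ne i$, are iid uniform. Let $M_{i,(k)}$ be the $k$th smallest. Define the *candidate relation* by

$$i\to j\quad\Longleftrightarrow\quad M_{ij}\le M_{i,(k)}+1/n.$$

Its undirected version $G_U$ depends only on the first block.

The spacing $M_{i,(k+t)}-M_{i,(k)}$ has the law of $M_{i,(t)}$. Hence the out-degree of $i$ is at least $k+t$ with probability at most $(e/t)^t$. In particular,

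$$\mathbb P\{\text{out-degree of }i>d/16\}\le(32e/d)^{d/32}. \tag{7}$$

**Lemma B.1 (Candidates contain the neighbors).** *For every $\theta\in[0,\theta_*]$, with probability at least $1-3ne^{-d^2/16}$, each of the $k$ nearest neighbors $X_j$ of each $X_i$ satisfies $i\to j$.*

*Proof.* The last two blocks have covariance norm at most $a$ and trace at most $ad$. By Gaussian concentration and the binomial lower-tail bound, the following hold for all $i$ with the stated probability:

- $|U_i|\le d$;
- $M_{i,(k)}\le d^2/n$;
- the last two blocks of $X_i$ have norm at most $d\sqrt a=\omega/2$.

Let $r$ be the $k$th neighbor radius of $x=U_i$ within the first block. On this event, $R_{i,k}\le r+\omega$. It suffices to show that $M(x,r+\omega)\le M(x,r)+1/n$.

Define $r_*$ by $M(x,r_*)=1/(2n)$, and put $r'=\max(r,r_*)$. Since $M(x,t)\le t^p$, we have $r'\ge d^{-2000}/2$. Equation (6) gives

$$M(x,r'+\omega)\le M(x,r')e^{\omega(p/r'+|x|)}\le M(x,r')(1+4d^{-3}).$$

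The right side is at most $M(x,r)+1/(2n)+4/(dn)$, which proves the claim. □

*Proof of Theorem 3.4.* Take $p=\lfloor d/4\rfloor$, which does not depend on $n$. Keep only the edges $i\to j$ with $i\le q$. By (7), this graph has maximum degree at most $d/16+q\le d/8$, except with probability $d(32e/d)^{d/32}$.

Given $U$, its squared edge lengths have the form in Proposition A.3, with $y_{ij}=|U_i-U_j|^2$. Select the $k$ shortest outgoing edges at each anchor $i\le q$. This operation cannot increase total variation. By Lemma B.1, it returns the true lists except with probability $3ne^{-d^2/16}$ under each model. The total distance is at most

$$6ne^{-d^2/16}+d(32e/d)^{d/32}+d^{-d/22}\le d^{-d/40}.$$

Finally, $\operatorname{tr}\Sigma(\theta)$ and $\operatorname{tr}\Sigma(\theta)^2$ both equal $p+o(1)$, which gives (A1)–(A2). □

### B.2 Maximum degree of the candidate graph

To use all anchors, we must also control in-degrees. We do so by making the first block low-dimensional enough for the sample to resolve it. Assume (2) and take

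$$p=\max\Big\{1,\Big\lfloor\frac{\log n}{1000\log d}\Big\rfloor\Big\}.$$

Then $p\le d/4$ and $n^{1/p}\le d^{2000}$. If $p\ge2$, also $n\ge d^{1000p}$.

When $n\le d/8$, all degrees are below $d/8$. For the next three lemmas, assume $n>d/8$ and put

$$u=\frac{\sqrt{kd}}n,\qquad \bar u=\max\Big\{u,\frac{100\log n}n\Big\},\qquad R^2=2.01\log n.$$

These choices give

$$nu\ge\max(\sqrt d,24k),\qquad \bar u\le\min(1/2,\;du,\;d^2/n).$$

The locations that reach $y$ with a ball of mass at most $v$ form the set

$$\mathcal C(y,v)=\{x:|x|\le R,\ M(x,|x-y|)\le v\}.$$

**Lemma B.2 (Mass of possible in-neighbors).** *For every $y$ and $0<v\le\bar u$, we have $\mu\{\mathcal C(y,v)\}\le11v$.*

*Proof.* If $p=1$, the interval between $y$ and any $x\in\mathcal C(y,v)$ has mass at most $v$. This gives the bound $2v$.

Now let $p\ge2$. Write $\operatorname{vol}(r)$ for the volume of a ball of radius $r$, and $H(t)$ for the average of $e^{tz_1}$ over the unit ball. The function $H$ is increasing on $[0,\infty)$, with $H(0)=1$. By (6),

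$$e^{-r^2/2}\le\frac{M(x,r)}{\phi(x)\operatorname{vol}(r)H(r|x|)}\le1. \tag{8}$$

In terms of modified Bessel functions, $H'/H=I_{p/2+1}/I_{p/2}$. The standard relations $I_\nu=I_{\nu+2}+(2\nu+2)I_{\nu+1}/t$ and $I_{\nu+2}\le I_{\nu+1}$ give $H'(t)/H(t)\ge t/(p+2+t)$. Therefore

$$\log H(t)\ge\frac{t^2}{2(p+2+t)}. \tag{9}$$

We first show that, for $x\in\mathcal C(y,\bar u)$ and $r=|x-y|$,

$$r\le R,\qquad e^{r^2}\le e\,H(r|z|)^{1/32}\quad\text{for }z\in\{x,y\}. \tag{10}$$

For any center $z$, (8) gives $M(z,1)\ge e^{-|z|^2/2}d^{-p}\ge e^{-|z|^2/2}n^{-0.001}$. On the other hand, $\bar u\le d^2/n\le n^{-0.999}$.

If $|x|^2\le\log n$, it follows that $M(x,1)>\bar u$. Thus $r\le1$ and (10) holds.

Otherwise, $B(x,|x|/100)$ contains $B(0.995x,1)$, whose mass is at least $n^{-0.996}>\bar u$. Hence $r\le|x|/100$. For $z\in\{x,y\}$, we then have $r/|z|\le1/99$ and $(p+2)/|z|^2=O(1/\log d)$. Equation (9) gives $\log H(r|z|)\ge32r^2$, proving (10).

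Now split $\mathcal C(y,v)$ into three parts. If $|x|\le|y|$, then $M(y,r)\le M(x,r)\le v$, since Gaussian ball mass decreases with the norm of the center. These points have total mass at most $v$. Points with $|x|>|y|$ and $\operatorname{vol}(r)\le v_0:=v/\phi(y)$ also have mass at most $v$.

For the remaining points, put

$$J(r)=\operatorname{vol}(r)H(r|y|)=\int_{|z|\le r}e^{\langle y,z\rangle}dz\ge v_0.$$

By (8), $\phi(x)\le ve^{r^2/2}/J(r)$. Therefore

$$\phi(x)=\frac{\phi(x)^2}{\phi(y)}e^{r^2/2+\langle y,x-y\rangle}\le\frac{v^2e^{3r^2/2}}{\phi(y)J(r)^2}e^{\langle y,x-y\rangle}.$$

Equation (10) gives $e^{3r^2/2}\le e^{3/2}\{J(r)/v_0\}^{1/2}$. Integrating over spheres centered at $y$ bounds the mass of the third part by

$$\frac{e^{3/2}v^2}{\phi(y)\sqrt{v_0}}\int_{v_0}^\infty J^{-3/2}dJ=2e^{3/2}v<9v.\qquad\square$$

Lemma B.2 alone would bound in-degrees at the scale $n\bar u$, which can exceed $d$. The next lemma shows that few locations need a ball of mass greater than $u$.

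Fix an index set $I$ with $|I|\ge n/3$. Let $B_x$ be the ball centered at $x$ with mass $u/2$. Call $x$ *sparse* if $B_x$ contains fewer than $k$ of the points $U_l$, $l\in I$. Let $V_I(y)$ be the set of sparse points in $\mathcal C(y,\bar u)\setminus\mathcal C(y,u)$.

**Lemma B.3 (Sparse locations have small mass).** *For each fixed $y\ne0$,*

$$\mathbb P\big[\mu\{V_I(y)\}>3u\big]\le n^{-2}.$$

*Proof.* If $\bar u=u$, the set is empty. Otherwise $\log n\ge\sqrt d/100$, so $p\ge d^{1/3}$. Write $r=|x-y|$, and let $x_\perp$ be the component of $x$ orthogonal to $y$.

First consider the cone $|x_\perp|<r/2$. It contains at most a fraction $2e^{-3p/8}$ of the directions from $y$. Equations (8) and (10) give $\phi(x)\le\min\{1,2\bar u/\operatorname{vol}(r)\}$ on $\mathcal C(y,\bar u)$. The mass of this part is thus at most

$$2e^{-3p/8}\int_0^{\operatorname{vol}(R)}\min(1,2\bar u/t)\,dt\le4d^2e^{-3p/8}\bar u\le u.$$

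The rest of $\mathcal C(y,\bar u)\setminus\mathcal C(y,u)$ is a union of orbits under orthogonal maps fixing $y$. Each orbit $O$ is a sphere on which $|x|$ and $r$ are constant, and the conditional law of $\mu$ on it is uniform. Call $x,x'\in O$ *separated* if $\langle x_\perp,x'_\perp\rangle\le|x_\perp|^2/2$.

For separated points, $t=|x-x'|^2/4$ lies in $[r^2/16,r^2]$. Put $z=(x+x')/2$ and $r'=\sqrt{r^2-t}\le31r/32$. Then $|z|^2=|x|^2-t$ and

$$B_x\cap B_{x'}\subset B(x,r)\cap B(x',r)\subset B(z,r').$$

Jensen's inequality gives $H(r'|z|)\le H(r|x|)^{31/32}$. By (8) and (10),

$$\mu(B_x\cap B_{x'})\le\bar u\,e^{r^2}(31/32)^pH(r|x|)^{-1/32}\le e(31/32)^p\bar u.$$

Consequently, the balls around any $d$ pairwise separated points of $O$ have a union of mass at least $du/4$. If all $d$ points are sparse, this union contains fewer than $dk$ of the points indexed by $I$. The expected count is at least $dnu/12\ge2dk$. This event therefore has probability at most $e^{-d^{3/2}/96}$.

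Let $f_O$ be the fraction of $O$ that is sparse. Draw $d$ independent uniform points of $O$, independently of the sample. If $f_O\ge d^{-2}$, the conditional probability that they are all sparse and pairwise separated is at least

$$\big(d^{-2}-de^{-(p-1)/8}\big)^d\ge(2d^2)^{-d}.$$

Comparing the two estimates and using $\log n\le d\log d$ gives

$$\mathbb P(f_O\ge d^{-2})\le(2d^2)^de^{-d^{3/2}/96}\le n^{-4}.$$

By Lemma B.2, orbits with $f_O<d^{-2}$ contribute sparse mass at most $11\bar u/d^2\le u$. The other orbits have expected total mass at most $11\bar un^{-4}$. By Markov's inequality, their mass exceeds $u$ with probability at most $11dn^{-4}\le n^{-2}$. □

**Lemma B.4 (Maximum degree).** *With probability at least $1-d^{-1/700}$, the graph $G_U$ has maximum degree at most $d/8$.*

*Proof.* The chi-square Chernoff bound gives $\mathbb P(|U_i|>R)\le600^{p/2}n^{-1-1/400}$, and $p=o(\log n)$. The binomial lower-tail bound gives

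$$\mathbb P(M_{i,(k)}>\bar u-1/n)\le e^{-n\bar u/16}\le n^{-6}.$$

Thus the event

$$\mathcal E=\{|U_i|\le R\text{ and }M_{i,(k)}\le\bar u-1/n\text{ for all }i\}$$

has probability at least $1-n^{-1/600}$.

Fix $j$ and condition on $U_j=y$. Split the other indices into sets $I,I'$, each of size at least $n/3$. On $\mathcal E$, if $i\in I'$ and $i\to j$, then $U_i\in\mathcal C(y,\bar u)$. If also $U_i\notin\mathcal C(y,u)$, then $M_{i,(k)}>u-1/n\ge u/2$, so $U_i$ is sparse. In either case,

$$U_i\in\mathcal C(y,u)\cup V_I(y).$$

This set is independent of the points indexed by $I'$. By Lemmas B.2 and B.3, its mass is at most $14u$, except with probability $n^{-2}$. Given such a set, the probability that it contains at least $d/32$ of those points is at most

$$\big(448e\sqrt{k/d}\big)^{d/32}\le\{k/(cd)\}^{d/64}\le n^{-2}.$$

The last inequality is where (2) is used.

Interchange $I$ and $I'$, include the out-degree bound (7), and take a union bound over $j$. All degrees are at most $d/32+d/32+d/16=d/8$, except with probability $n^{-1/600}+5/n\le d^{-1/700}$. □

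*Proof of Theorem 3.1.* Use the three-block pair with the present choice of $p$. Condition on $U$. If $G_U$ has maximum degree at most $d/8$, then (5) bounds the total variation distance between the two laws of all its edge lengths. By Lemma B.1, selecting the $k$ shortest outgoing edges at every vertex recovers $\Gamma_{n,k}$, except with probability $3ne^{-d^2/16}$ under each model. Hence

$$\mathrm{TV}\big(P^{n,k}_{\Sigma_0},P^{n,k}_{\Sigma_1}\big)\le d^{-1/700}+d^{-d/22}+6ne^{-d^2/16}\le d^{-c}.\qquad\square$$

## C PROOFS OF THE UPPER BOUNDS

In this appendix, put $d=\operatorname{rank}\Sigma$ and identify the support with $\mathbb R^d$.

### C.1 Pooled TwoNN

*Proof of Theorem 3.2(a).* Let $\eta=n^{-1/(4d)}$. Call $x$ *central* if $x^\top\Sigma^{-1}x\le\frac12\log n$. On $B(x,\eta)$ around a central point, the log density differs from its value at $x$ by at most

$$\varepsilon=\eta\sqrt{\kappa\log n}+\kappa\eta^2.$$

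With $z=(\log n)/D\ge8\log(D\kappa)$, we have $\eta\sqrt{\kappa\log n}\le\sqrt z\,e^{-3z/16}$. Thus $\varepsilon\to0$ uniformly. The mass of this ball is at least

$$e^{-\varepsilon}(2\pi)^{-d/2}n^{-1/4}(2\eta/\sqrt d)^d\ge n^{-2/3}.$$

Let $\mathcal A_i$ be the event that $X_i$ is central and $R_{i,2}\le\eta$. The chi-square and binomial bounds give, for large $D$,

$$\mathbb P(\mathcal A_i^c)\le2^{d/2}n^{-1/8}+e^{-n^{1/3}/16}\le n^{-1/9}.$$

Let $T_i$ be the logarithm of the ratio of the Gaussian masses of $B(X_i,R_{i,2})$ and $B(X_i,R_{i,1})$. These masses are the first two order statistics of $n-1$ uniforms, so $T_i$ is exactly unit exponential. On $\mathcal A_i$, we have $|dL_i-T_i|\le2\varepsilon$.

To control the complement, note that $L_1\le2\max_{j\ne1}\big|\log|X_1-X_j|\big|$ and $\mathbb E|X_1-X_2|^{\pm1/2}=O\{(D\kappa)^{1/4}\}$. Markov's inequality and a union bound give $\mathbb EL_1^2=O(\log^2n)$. Since $d\le\log n$, Cauchy–Schwarz yields

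$$\mathbb E|dL_1-T_1|\le2\varepsilon+O(n^{-1/18}\log^2n)\to0. \tag{11}$$

Also $\mathbb P(|X_1-X_2|\le2\eta)=O(\eta\sqrt\kappa)\to0$. With probability tending to one, the balls $B(X_1,\eta)$ and $B(X_2,\eta)$ are therefore disjoint and each contains at least two other observations. On this event, conditionally on the anchors and on which indices fall in each ball, $T_1$ and $T_2$ are independent unit exponentials.

Their bounded fourth moments now give $\mathbb E[T_1T_2]\to1$. By exchangeability, $n^{-1}\sum_iT_i\to1$ in $L^2$. Together with (11), this proves $dn^{-1}\sum_iL_i\to1$ in probability. All estimates are uniform over $\mathcal S(D,\kappa)$. □

### C.2 Exact recovery from linearly many neighbors

*Proof of Theorem 3.2(b).* The observed lengths are realizable in $\mathbb R^d$. They are positive, which settles $d=1$. Let $d\ge2$ and fix any graph with $|E|\ge kn/2\ge dn$. Define

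$$\Psi_t(g_1,\dots,g_t)=\Big(\sum_{l\le t}\langle\ell_e,g_l\rangle^2\Big)_{e\in E},\qquad g_l\in\mathbb R^n.$$

Its image consists of the squared edge lengths realizable in $\mathbb R^t$. The Zariski closure of this image has dimension $\delta_t$, the maximal rank of the derivative of $\Psi_t$. In particular, $\delta_{d-1}\le(d-1)n<|E|$.

Choose a point where the derivative of $\Psi_{d-1}$ has maximal rank, and let $\mathcal T$ be its range. The vectors $\Psi_1(g)$ span $\mathbb R^E$, as polarization at pairs of coordinate vectors shows. Hence some $g$ satisfies $\Psi_1(g)\notin\mathcal T$. By homogeneity, $\Psi_1(g)$ lies in the range of the derivative of $\Psi_1$ at $g$. Appending $g$ as a last coordinate proves $\delta_d>\delta_{d-1}$.

Some polynomial therefore vanishes on the image of $\Psi_{d-1}$ but not identically on the image of $\Psi_d$. Its composition with $\Psi_d$ vanishes only on a Lebesgue-null set. Thus the Gaussian sample almost surely has edge lengths that cannot be realized in $\mathbb R^{d-1}$.

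There are finitely many graphs on $n$ vertices, so this holds simultaneously for all graphs with at least $kn/2$ edges. The undirected $k$-nearest-neighbor graph is one of them. □
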